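\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assA}{Assumption}
\newtheorem{assB}{Assumption}
\renewcommand{\theassA}{A\arabic{assA}}
\renewcommand{\theassB}{B\arabic{assB}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\XA}{\boldsymbol{X}^{\mathrm A}}
\newcommand{\XP}{\boldsymbol{X}^{\mathrm P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lmc}{\ell^{\mathrm{MC}}}
\newcommand{\eps}[1]{\epsilon_{\mathrm{#1}}}
\newcommand{\dmax}{d_{\max}}

\title{\bf A short proof of the error bounds for bagged filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bagged filter estimates the likelihood of a partially observed system of interacting units by pooling independent Monte Carlo replicates, with weights localized in space and time.
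Ionides, Asfaw, Park and King proved a central limit theorem for this estimate, with bias and variance polynomial in the size of the system.
They treated an unadapted filter and, by a much longer argument, filters that use many particles per replicate to adapt to the data.
We give a short proof covering both cases.
The weights of an adapted replicate are conditional expectations of the weights obtained by choosing one particle at random at each time, so Jensen's inequality removes the particle system from the variance calculation.
What remains is an elementary comparison of two Markov chains.
For the adapted filters, we obtain the original bias bound and a slightly smaller variance bound, and one of the original mixing conditions becomes unnecessary.
Another needs a notational correction, without which the original variance bound is false.
\end{abstract}

\section{Introduction}

Localization is a way to keep importance weights from degenerating in high dimensions.
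A basic particle filter can require effort exponential in the number of interacting units \citep{bengtsson08}, whereas filters using local weights can escape this growth when distant units are weakly dependent \citep{rebeschini15}.
The {\it bagged filters} of \citet{ionides23}, hereafter IAPK, simulate the whole system in independent replicates and localize only when weighting the replicates against the data.
IAPK bounded the asymptotic bias and variance of the resulting log likelihood estimate.
Their Theorem~1 concerns the unadapted bagged filter (UBF).
Their Theorem~2, where most of the work lies, concerns the adapted bagged filter (ABF) and its extension (ABF-IR) using the intermediate resampling of \citet{park20}.
Our references to IAPK are to the arXiv version, whose Secs.~S3 and~S4 contain the only earlier proofs known to us.

The weight of an adapted replicate is a product over time of averages over particles.
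IAPK study the mean of this product by induction along a backward recursion for weighted expectations.
They then bound the covariance of two such products, treating nearby and distant times separately and using a conditional mixing assumption.
We need none of these steps.
A product of averages is an average of products, each involving one particle per time, and the same averaging serves every neighborhood at once.
One application of Jensen's inequality therefore reduces the whole variance to an expression of the kind that arises for UBF.
A single total variation estimate then controls the effect of approximate adaptation on both bias and variance.

The ingredients are classical.
Bounding a variance by conditioning is Rao--Blackwellization, and \citet{hoeffding63} treated $U$-statistics by writing them as averages and using convexity.
The closest relative of our averaging step is the variance comparison for product-form estimators \citep{kuntz22}.
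The total variation estimate is a standard type of perturbation bound for Markov chains \citep{mitrophanov05,johndrow17}, and we prove the version we need.
From IAPK we retain the delta method calculation, the treatment of the localization bias, and the idea of comparing chains from $K$ steps before a neighborhood.
In particular, our proof of Theorem~\ref{thm:ubf} is essentially theirs, arranged so that it can be reused.
The contribution here is the reduction of Theorem~\ref{thm:abf} to the same calculation.

Sec.~\ref{sec:ubf} sets out that calculation and applies it to UBF.
Sec.~\ref{sec:abf} treats the adapted filters, and the proofs of both theorems are complete at the end of Sec.~\ref{sec:abf:theory}.
Sec.~\ref{sec:reuse} gives an extension to algorithms that reuse their proposals.
Sec.~\ref{sec:example} shows by example that one assumption of IAPK must be corrected in the way we have stated it.

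\section{Bagged filtering without adaptation}
\label{sec:ubf}

Let $\{\X_n, n\in 0{:}N\}$ be a latent Markov process, where $\X_n=X_{1:U,n}$ has one component for each of $U$ units.
A {\it site} is a pair $s=(u,n)\in(1{:}U)\times(1{:}N)$.
Given the latent process, the observations $Y_s$ are independent, and the law of $Y_s$ depends only on $X_s$.
Joint and conditional densities are assumed to exist and are denoted by $f$ with subscripts.
The data are $y^*_s$, and we abbreviate $f_s(x)=f_{Y_s|X_s}(y_s^*\mid x)$.

Let $A_s$ consist of the sites at times earlier than that of $s$, together with those at the same time having a smaller unit index.
Each site has a neighborhood $B_s\subset A_s$, and we put $A_s^+=A_s\cup\{s\}$ and $B_s^+=B_s\cup\{s\}$.
The log likelihood is
\[
\ell=\sum_s\log p_s,\qquad
p_s=\frac{f_{Y_{A_s^+}}(y^*_{A_s^+})}{f_{Y_{A_s}}(y^*_{A_s})}
=\E\big[f_s(X_s)\mid Y_{A_s}=y^*_{A_s}\big].
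\]
One replicate of a bagged filter assigns a random weight $W(D)$ to each set of sites $D$.
From independent replicates $W_1,\dots,W_{\I}$, the filter returns
\begin{equation}\label{eq:estimate}
\lmc=\sum_s\log\frac{\sum_{i=1}^{\I}W_i(B_s^+)}{\sum_{i=1}^{\I}W_i(B_s)}.
\end{equation}
For an array $w=(w_s)$ indexed by sites, we write $w^D=\prod_{s\in D}w_s$, with $w^\emptyset=1$.

\begin{center}
\begin{tabular}{l}
\hline
{\bf UBF. One replicate.}\\
\hline
Simulate $\X_{0:N}$ from the latent model\\
Set $w_s=f_s(X_s)$ at each site\\
{\bf output:} $W(D)=w^D$\\
\hline
\end{tabular}
\end{center}

\subsection{UBF theory}

The following are the conditions of IAPK.
Their constants do not depend on $U$ or $N$.

\begin{assA}\label{A1}
For every site $s$, every function $|h|\le1$ and every $x$,
\[
\Big|\E\big[h(X_s)\mid Y_{B_s}=y^*_{B_s},\,X_{A_s\setminus B_s}=x\big]
-\E\big[h(X_s)\mid Y_{B_s}=y^*_{B_s}\big]\Big|<\eps{A1}.
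\]
\end{assA}

\begin{assA}\label{A2}
For every $s$, $|B_s^+|\le b$.
\end{assA}

\begin{assA}\label{A3}
For every $s$ and $x$, $Q^{-1}<f_s(x)<Q$.
\end{assA}

\begin{assA}\label{A4}
Each $s$ has a set $C_s$ of at most $c$ sites such that, for $t\notin C_s$, the sets $D=B_s^+$ and $D'=B_t^+$ are disjoint and
$\big|f_{X_{D'}|X_D}-f_{X_{D'}}\big|<\eps{A4}\,f_{X_{D'}}$.
\end{assA}

Disjointness forces $s\in C_s$.
Since $c$ counts sites, we take $c\le UN$ throughout, as is implicit in IAPK.

The next proposition contains everything common to the two theorems.
Its only outside input is the central limit theorem with the delta method \citep[Theorem~3.1]{vandervaart98}: if $\bar Z$ is the mean of $\I$ independent copies of a bounded vector $Z$, and $H$ is differentiable at $m=\E Z$, then $\I^{1/2}\{H(\bar Z)-H(m)\}$ converges in distribution to a centered normal law with variance $\mathrm{Var}\{\nabla H(m)\cdot Z\}$.

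\begin{prop}\label{prop:clt}
Assume~\ref{A2}.
Suppose that $W(D)=\E[w^D\mid\F]$ for all $D$, for some $\sigma$-field $\F$ and some random array $w$ with entries in $(Q^{-1},Q)$.
For arrays $v$ with entries in this interval, define
\[
\phi_s(v)=\frac{v^{B_s^+}}{\E w^{B_s^+}}-\frac{v^{B_s}}{\E w^{B_s}},
\qquad\text{and set}\qquad
q_s=\frac{\E w^{B_s^+}}{\E w^{B_s}},\qquad
\epsilon=\frac1{UN}\sum_s\log\frac{q_s}{p_s}.
\]
Then $\E\phi_s(w)=0$, $|\phi_s|<Q^{2b}$, and for some $V<Q^{4b}U^2N^2$,
\begin{equation}\label{eq:clt}
\I^{1/2}\big[\lmc-\ell-\epsilon UN\big]\xrightarrow[\I\to\infty]{d}\mathcal N[0,V].
\end{equation}
Suppose also that $\E[\phi_s(w)\phi_t(w)]\le\eta Q^{4b}$ whenever $t\notin C_s$, where $s\in C_s$ and $|C_s|\le c$. Then
\begin{equation}\label{eq:var}
V<Q^{4b}UN\{c+\eta(UN-c)\}.
\end{equation}
\end{prop}

\begin{proof}
Both terms of $\phi_s$ lie in $(0,Q^{2b})$, and both have mean one at $v=w$.
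Since $\E W(D)=\E w^D$, the delta method applied to \eqref{eq:estimate} gives \eqref{eq:clt}, with
\begin{align}
V&=\mathrm{Var}\sum_s\bigg\{\frac{W(B_s^+)}{\E w^{B_s^+}}-\frac{W(B_s)}{\E w^{B_s}}\bigg\}
\nonumber\\
&=\E\bigg[\Big(\E\Big[\sum_s\phi_s(w)\,\Big|\,\F\Big]\Big)^2\bigg]
\;\le\;\sum_{s,t}\E\big[\phi_s(w)\phi_t(w)\big]
\label{eq:jensen}
\end{align}
by Jensen's inequality.
Each summand is less than $Q^{4b}$, so $V<Q^{4b}U^2N^2$.
This implies \eqref{eq:var} if $\eta\ge1$.
If $\eta<1$, then for each $s$ the sum over $t$ is less than $Q^{4b}\{\eta UN+(1-\eta)c\}$, which again gives \eqref{eq:var}.
\end{proof}

To bound $\epsilon$, we use the mean value inequality
\begin{equation}\label{eq:log}
|\log(a/a')|\le|a-a'|/\min(a,a'),\qquad a,a'>0.
\end{equation}

\begin{theorem}[IAPK]\label{thm:ubf}
Under Assumptions~\ref{A1}--\ref{A3}, the UBF estimate satisfies \eqref{eq:clt} with $|\epsilon|<Q^2\eps{A1}$ and $V<Q^{4b}U^2N^2$.
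Under Assumption~\ref{A4} as well,
\[
V<Q^{4b}UN\{c+\eps{A4}(UN-c)\}.
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:clt} with $\F=\sigma(w)$.
Here $\E w^D=f_{Y_D}(y_D^*)$, so $q_s=\E[f_s(X_s)\mid Y_{B_s}=y^*_{B_s}]$.
Given $X_{A_s\setminus B_s}$, the observations on $A_s\setminus B_s$ are independent of $(X_s,Y_{B_s})$.
Hence $p_s$ is an average over $x$ of $\E[f_s(X_s)\mid Y_{B_s}=y^*_{B_s},X_{A_s\setminus B_s}=x]$, and \ref{A1} with $h=f_s/Q$ gives $|p_s-q_s|<Q\eps{A1}$.
Both $p_s$ and $q_s$ exceed $Q^{-1}$, so \eqref{eq:log} gives the bound on $\epsilon$.

For $t\notin C_s$, \ref{A4} puts the joint density of $X_{B_s^+}$ and $X_{B_t^+}$ within $L^1$ distance $\eps{A4}$ of the product of their densities.
Under that product, $\phi_s\phi_t$ has mean zero.
Thus \eqref{eq:var} holds with $\eta=\eps{A4}$.
\end{proof}

\section{Adaptation and averaging over particles}
\label{sec:abf}

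An adapted replicate carries a single state $\XA_n$ from one observation time to the next, and computes its weights from $J$ proposals at each time.

\begin{center}
\begin{tabular}{l}
\hline
{\bf ABF and ABF-IR. One replicate.}\\
\hline
Draw $\XA_0\sim f_{\X_0}$\\
For $n$ in $1{:}N$\\
\quad Draw $\XP_{n,j}\sim f_{\X_n|\X_{n-1}}(\,\cdot\mid\XA_{n-1})$, independently for $j$ in $1{:}J$\\
\quad Set $w_{u,n,j}=f_{u,n}(X^{\mathrm P}_{u,n,j})$\\
\quad Draw $\XA_n$ by the adaptation step described below\\
End for\\
{\bf output:}
$\displaystyle W(D)=\prod_{n=1}^N\bigg[\frac1J\sum_{j=1}^J\ \prod_{u:(u,n)\in D}w_{u,n,j}\bigg]$\\[4mm]
\hline
\end{tabular}
\end{center}

With these weights, \eqref{eq:estimate} is the estimate of IAPK after the sums over particles in their numerator and denominator have been carried out.
In ABF, the adaptation step selects proposal $j$ with probability proportional to $\prod_u w_{u,n,j}$.
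In ABF-IR, it starts another $J$ particles at $\XA_{n-1}$, propagates and resamples them over $S$ subintervals using a guide function, and keeps the first of the final particles.
Apart from the assumptions below, we use only the fact that iteration $n$ depends on earlier iterations solely through $\XA_{n-1}$.

\subsection{ABF and ABF-IR theory}
\label{sec:abf:theory}

The adaptation step aims to sample from $f_{\X_n|\X_{n-1},\Y_n}$.
Exact adaptation, with one proposal per time, would produce $(\X_{0:N},\XP_{1:N})$ with density
\begin{equation}\label{eq:g}
g=f_{\X_0}(x_0)\prod_{n=1}^N
f_{\X_n|\X_{n-1},\Y_n}(x_n\mid x_{n-1},y_n^*)\,
f_{\X_n|\X_{n-1}}(x_n^{\mathrm P}\mid x_{n-1}).
\end{equation}
We write $\E_g$ for expectation under $g$, and attach subscripts to $g$ for its marginal and conditional densities.
The weights of this ideal process are $\tilde w_s=f_s(X_s^{\mathrm P})$.
Below, all constants except $\mathcal C_0$ are independent of $U$ and $N$.

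\begin{assB}\label{B1}
For every site $s$ and every function $|h|\le1$,
\[
\bigg|\frac{\E_g[\tilde w^{A_s}h(X_s^{\mathrm P})]}{\E_g\tilde w^{A_s}}
-\frac{\E_g[\tilde w^{B_s}h(X_s^{\mathrm P})]}{\E_g\tilde w^{B_s}}\bigg|<\eps{B1}.
\]
\end{assB}

\begin{assB}\label{B2}
For every $s$, $|B_s^+|\le b$, and the times of the sites in $B_s^+$ differ by at most $\dmax$.
\end{assB}

\begin{assB}\label{B3}
For every $s$ and $x$, $Q^{-1}<f_s(x)<Q$.
\end{assB}

\begin{assB}\label{B4}
Each $s$ has a set $C_s$ of at most $c$ sites such that, for $t\notin C_s$, the sets $D=B_s^+$ and $D'=B_t^+$ are disjoint and
\[
\big|g_{X^{\mathrm P}_{D\cup D'}}-g_{X^{\mathrm P}_D}\,g_{X^{\mathrm P}_{D'}}\big|
<\tfrac12\eps{B4}\,g_{X^{\mathrm P}_{D\cup D'}}.
\]
\end{assB}

\begin{assB}\label{B5}
For some lag $K$, all $n\ge K$ and all $x,x'$,
\[
\big|g_{\X_n|\X_{n-K}}(\,\cdot\mid x)-g_{\X_n|\X_{n-K}}(\,\cdot\mid x')\big|
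<\eps{B5}\,g_{\X_n|\X_{n-K}}(\,\cdot\mid x).
\]
\end{assB}

\begin{assB}\label{B6}
For some $\mathcal C_0=\mathcal C_0(U,N,S)$, the condition $J>\mathcal C_0/\eps{B6}^3$ implies that, for all $n$, $x$ and $|h|\le1$,
\[
\big|\E[h(\XA_n)\mid\XA_{n-1}=x]-\E_g[h(\X_n)\mid\X_{n-1}=x]\big|<\eps{B6}.
\]
\end{assB}

\begin{assB}\label{B7}
Given $\XA_{n-1}$, the state $\XA_n$ is independent of the weights $(w_{u,n,j})_{u,j}$.
\end{assB}

These conditions compare with those of IAPK as follows.
Assumptions~\ref{B1} and~\ref{B6} are rewritten in equivalent forms.
In the former, IAPK integrate $h(X_s^{\mathrm P})$ explicitly against the conditional density of $X_s^{\mathrm P}$.
In the latter, they average $h$ over the final particles, each of which has the same conditional law as $\XA_n$.
Assumption~\ref{B5} keeps only the single-time case of their condition.
Assumption~\ref{B4} omits their second inequality, which requires approximate independence conditional on $\X_{0:N}$.

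There is also one correction.
IAPK print the density inequalities of \ref{B4} with $B_s,B_t$ in place of $B_s^+,B_t^+$, although they use the latter sets in its disjointness clause and in \ref{A4}.
Their proof needs $B_s^+,B_t^+$, because the numerators in \eqref{eq:estimate} contribute to the variance.
Under the printed version the final bound of their theorem is false (Sec.~\ref{sec:example}).
The other conclusions do not involve~\ref{B4}.

\begin{theorem}\label{thm:abf}
Assume~\ref{B1}--\ref{B3} and \ref{B5}--\ref{B7}, with $J>\mathcal C_0/\eps{B6}^3$, and put
\[
\delta=\eps{B5}+(K+\dmax)\eps{B6}.
\]
Then the ABF or ABF-IR estimate satisfies \eqref{eq:clt} with
$|\epsilon|<Q^2\eps{B1}+2Q^{2b}\delta$ and $V<Q^{4b}U^2N^2$.
Under Assumption~\ref{B4} as well,
\[
V<Q^{4b}UN\big\{c+\big(\tfrac12\eps{B4}+3\delta\big)(UN-c)\big\}.
\]
\end{theorem}

This implies Theorem~2 of IAPK, which has the larger coefficient
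\begin{equation}\label{eq:old}
\eps{B4}+3\eps{B5}+4(K+\dmax)\eps{B6}
\end{equation}
in place of $\tfrac12\eps{B4}+3\delta$ and otherwise the same conclusions.

\begin{proof}
Let $\F$ be generated by all the random variables in one replicate.
Draw $j_1,\dots,j_N$ uniformly from $1{:}J$, independently of each other and of $\F$, and set
\[
w_{u,n}=w_{u,n,j_n}.
\]
Averaging over each $j_n$ shows that $W(D)=\E[w^D\mid\F]$ for every $D$.
So Proposition~\ref{prop:clt} applies, and it remains to bound $\epsilon$ and to find $\eta$.
Lemma~\ref{lem:compare} below shows that, if $h$ depends only on the entries in a union of $r$ of the sets $B_s^+$, then
\begin{equation}\label{eq:compare}
\big|\E h(w)-\E_g h(\tilde w)\big|\le r\delta\sup|h|.
\end{equation}

{\it Bias.}
Let $s=(u,n)$, and let $D$ be $A_s$ or $A_s^+$.
In $\E_g\tilde w^D$, integrating out the proposal at a time $m<n$ gives a factor $f_{\Y_m|\X_{m-1}}$, which turns $f_{\X_m|\X_{m-1},\Y_m}$ in \eqref{eq:g} into $f_{\X_m,\Y_m|\X_{m-1}}$.
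The proposal at time $n$ gives the density, conditional on $\X_{n-1}$, of the remaining observations in $D$.
Hence $\E_g\tilde w^D=f_{Y_D}(y_D^*)$.
Assumption~\ref{B1} with $h=f_s/Q$ therefore says that
\[
|p_s-\tilde q_s|<Q\eps{B1},\qquad\text{where}\quad
\tilde q_s=\E_g\tilde w^{B_s^+}\big/\E_g\tilde w^{B_s}.
\]
Both $p_s$ and $\tilde q_s$ exceed $Q^{-1}$, so $|\log(\tilde q_s/p_s)|<Q^2\eps{B1}$ by \eqref{eq:log}.
For $D=B_s$ or $B_s^+$, products of weights over $D$ lie in $[Q^{-b},Q^b]$, so \eqref{eq:compare} and \eqref{eq:log} give
$|\log(\E w^D/\E_g\tilde w^D)|\le Q^{2b}\delta$.
Adding these three errors yields $|\log(q_s/p_s)|<Q^2\eps{B1}+2Q^{2b}\delta$, which bounds $\epsilon$.

{\it Variance.}
For $t\notin C_s$, use \eqref{eq:compare} with $r=2$, and then \ref{B4}:
\begin{align*}
\E[\phi_s(w)\phi_t(w)]
&\le\E_g[\phi_s(\tilde w)\phi_t(\tilde w)]+2\delta Q^{4b}\\
&\le\E_g[\phi_s(\tilde w)]\,\E_g[\phi_t(\tilde w)]+\big(\tfrac12\eps{B4}+2\delta\big)Q^{4b}.
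\end{align*}
Since $\E\phi_s(w)=0$, \eqref{eq:compare} with $r=1$ gives $|\E_g\phi_s(\tilde w)|\le\delta Q^{2b}$.
As $|\phi_t|<Q^{2b}$, we may take $\eta=\tfrac12\eps{B4}+3\delta$.
\end{proof}

\begin{lemma}\label{lem:compare}
Inequality \eqref{eq:compare} holds under Assumptions~\ref{B2} and \ref{B5}--\ref{B7} when $J>\mathcal C_0/\eps{B6}^3$.
\end{lemma}

\begin{proof}
Write $\|\mu-\nu\|=\sup_{|h|\le1}|\int h\,d\mu-\int h\,d\nu|$, and for kernels take also the supremum over the starting state.
Composition with a common Markov kernel cannot increase this distance.
Replacing transitions one at a time therefore gives the following rule.
\begin{quote}
$(*)$ If two Markov chains have the same initial law, and their $k$th transition kernels are within $a_k$, then the laws of their paths are within $\sum_k a_k$.
\end{quote}

Let $\hat P_{l,m}$ and $P_{l,m}$ be the kernels from time $l$ to time $m$ for $\XA$ and for $\X$ under $g$, respectively.
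By \ref{B6} and $(*)$, $\|\hat P_{l,m}-P_{l,m}\|\le(m-l)\eps{B6}$.
If $m-l>K$, put $k=m-K$ and write
\[
\hat P_{l,m}-P_{l,m}=\hat P_{l,k}(\hat P_{k,m}-P_{k,m})+(\hat P_{l,k}-P_{l,k})P_{k,m}.
\]
The first term has norm at most $K\eps{B6}$.
The second is a difference of two mixtures of the laws $P_{k,m}(x,\cdot)$, any two of which are within $\eps{B5}$ by \ref{B5}.
Thus, for all $l<m$,
\begin{equation}\label{eq:jump}
\|\hat P_{l,m}-P_{l,m}\|\le\eps{B5}+K\eps{B6}.
\end{equation}

Let $L_n(x,\cdot)$ be the law of $(f_{u,n}(X_{u,n}))_{u\in1:U}$ given $\X_{n-1}=x$ in the latent model.
By \ref{B7}, given the past and $\XA_{n-1}=x$, the pair $(\XA_n,w_{1:U,n})$ has law $\hat P_{n-1,n}(x,\cdot)\otimes L_n(x,\cdot)$.
So, given the whole chain $\XA$, the vectors $w_{1:U,n}$ are independent with laws $L_n(\XA_{n-1},\cdot)$.
By \eqref{eq:g}, $\tilde w$ arises from $\X$ in the same way.
It therefore suffices to compare the two chains on the set of times immediately preceding those on which $h$ depends.
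By \ref{B2}, this set lies in a union $T$ of $r$ intervals, each containing at most $\dmax+1$ times.

Apply $(*)$ to the chains observed only at the times $\{0\}\cup T$.
At most $r$ transitions lead to the first time of an interval, and each contributes at most $\eps{B5}+K\eps{B6}$ by \eqref{eq:jump}.
The others, at most $r\dmax$ in number, are single steps and contribute at most $\eps{B6}$ each.
The total is at most $r\delta$.
\end{proof}

\subsection{Reusing the proposals}
\label{sec:reuse}

Assumption~\ref{B7} holds when separate simulations are used for weighting and for adaptation.
It generally fails when the same proposals serve both purposes, as they do in the ABF selection step and in the implementation of ABF-IR discussed by IAPK (their Sec.~S4).
Although this case lies outside their theorem, the proof above extends to it.

\begin{prop}
Theorem~\ref{thm:abf} holds without Assumption~\ref{B7} if $\delta$ is increased by $2bJ^{-1/2}$.
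\end{prop}

\begin{proof}
Only \eqref{eq:compare} used \ref{B7}.
Generate an array $z$ from $\XA$ by fresh independent draws from the kernels $L_n$.
The proof of Lemma~\ref{lem:compare} gives \eqref{eq:compare} with $z$ in place of $w$.

If $D$ has $k\ge1$ sites at time $n$, the corresponding factor of $W(D)$ is a mean of $J$ terms in $(0,Q^k)$ that are independent and identically distributed given $\XA_{n-1}$.
Its expected distance from its conditional mean is at most $Q^k/(2\sqrt J)$.
The product of these conditional means has expectation $\E z^D$.
Replacing the factors one at a time gives
\[
|\E w^D-\E z^D|\le|D|\,Q^{|D|}/(2\sqrt J).
\]
We applied \eqref{eq:compare} only to $v\mapsto v^D$ with $|D|\le b$, to $\phi_s$, and to $\phi_s\phi_t$ with $B_s^+\cap B_t^+=\emptyset$.
These are linear combinations of one, two and four products $v^D$, with $|D|$ at most $b$, $b$ and $2b$, and with coefficients bounded by $1$, $Q^b$ and $Q^{2b}$.
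The errors $\delta Q^b$, $\delta Q^{2b}$ and $2\delta Q^{4b}$ used above thus grow by at most $bQ^b/(2\sqrt J)$, $bQ^{2b}/\sqrt J$ and $4bQ^{4b}/\sqrt J$.
The stated increase in $\delta$ covers all three.
\end{proof}

\section{An example}
\label{sec:example}

We show that the density inequalities of \ref{B4} cannot be imposed only on $B_s$ and $B_t$.
Take $N=1$ and let $X_{u,0}=X_{u,1}=Z$ for every $u$, where $Z$ is uniform on $\{-1,1\}$.
Let $f_s(x)=1+x/2$, $B_s=\emptyset$ and $C_s=\{s\}$.
We may take $b=c=1$, $\dmax=0$, $Q=3$ and $\eps{B1}=3$.
With $K=2$, Assumption~\ref{B5} is vacuous, in its original form as well as ours.
The transition is deterministic, so ABF adapts exactly and satisfies \ref{B6} and \ref{B7} for every $J$ and every $\eps{B6}>0$.
Both printed inequalities of \ref{B4} concern empty sets, and reduce to $0<\eps{B4}/2$.
The same constants serve for larger $N$ if we append independent uniform states with $f_s\equiv1$.

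We can therefore make \eqref{eq:old} equal to $1/400$ for all $U$.
For $N=1$, the claimed bound becomes $V<81U\{1+(U-1)/400\}$.
However, $\lmc=U\log(1+\bar Z/2)$, where $\bar Z$ is the mean of $\I$ independent copies of $Z$.
Thus $V=U^2/4$, which violates the bound for $U\ge2000$.

\section{Discussion}

The proof is short because Jensen's inequality is applied in \eqref{eq:jensen} before the square is expanded.
Expanding first leads to moments of $W(D)W(D')$.
When $D$ and $D'$ share a time, these involve pairs of distinct proposals drawn from a common state, and $W(D)W(D')$ generally differs from $W(D\cup D')$ even for disjoint sets.
Such pairs account for the conditional mixing requirement of IAPK.
After \eqref{eq:jensen}, only one proposal per time remains.
Comparing laws in Lemma~\ref{lem:compare} then handles all the required moments together, and \eqref{eq:jump} makes the time separation between neighborhoods irrelevant.

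Like the original bounds, ours give no credit for the variance reduction achieved by averaging over $J$ proposals, which is exactly what \eqref{eq:jensen} discards.
They also describe the limit $\I\to\infty$ for fixed $U$ and $N$, and say nothing about how quickly that limit is approached as the system grows.

\end{document}
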